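\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\epsilon}

\begin{document}

\title{The optimal selective lockdown over a long horizon\\ in presence of social heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restrictions that depend on a person's number of contacts have been proposed as an efficient alternative to general lockdowns. We determine the best such restrictions for a kinetic SEIAR-type model with product incidence, in the limit of a long horizon and vanishing importation of cases. The social cost is convex, and values a given contact at least as much for a more sociable person. Without a latent period we optimize over all measurable policies; with a latent period, over policies that are not revised too often. When contact numbers are persistent, we find the exact frontier between infections and average cost. It is attained in two phases: the \emph{least} connected people are confined while the others are left free, and then the reproduction number is held at one. The optimal immunity profile is unique and, for a given attack rate, independent of the cost function. We also find the frontier when contacts fluctuate under a linear Fokker--Planck dynamics. In that case, if the cost is the number of lost contacts, we bound sharply the gain over proportional restrictions, and we give the optimal restriction in closed form for the SIR compartmentalization.
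\end{abstract}

\tableofcontents

\section{Introduction}

Non-pharmaceutical interventions prevent infections at the price of social contacts. Since contacts are unevenly distributed, a policy maker has to decide whom to restrict, as well as when and how much.

For a homogeneous population several versions of this problem have been solved exactly. Temporary distancing can stop an SIR epidemic arbitrarily close to the herd immunity threshold \cite{BDPV}. Under a linear budget a single maximal lockdown is optimal \cite{BL}, and the cheapest way to respect a hospital constraint is known \cite{MSW}. Nonlinear costs, long-lasting restrictions and different types of individuals are among the directions left open in \cite{BL}.

For heterogeneous populations the evidence points in two directions. Building on the kinetic model of \cite{DPTZ}, Dimarco, Toscani and Zanella \cite{DTZ} compared a uniform control with a selective one, which acts more strongly on people with many contacts. They concluded that at equal social cost the selective control is better, increasingly so as heterogeneity grows; see \cite{FMZ,ZM} for developments. These controls have a prescribed form and minimize the cost of a single interaction. On the other hand, infection of well-connected people lowers the herd immunity level \cite{BBT,Gomes}, at least while they remain well connected \cite{Tk1,Tk2}, and lockdowns aimed at them can raise it \cite{TL}. Targeted policies have also been explored numerically in models with a few groups \cite{ACWW,FAH}.

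In this work we address the question behind \cite{DTZ}: among all restrictions depending on time and on the number of contacts, which ones give the fewest infections for a given social cost? We answer it asymptotically, for a long horizon $T$, such as the wait for a vaccine, and a small rate of importation. The control is the number of contacts that a person actually realizes, and the cost satisfies the convexity and monotonicity assumptions of Section~\ref{sec:model}. If there is no latent period, every measurable policy is allowed. If there is one, the number of policy revisions is limited, for instance to $o(T/\log T)$.

The main result, Theorem~\ref{thm:P}, concerns persistent contact numbers with any positive density of finite third moment. Every efficient outcome is reached by first confining the people below a contact threshold, while the epidemic runs freely above it, and then holding the epidemic at criticality. All asymptotically optimal strategies with the same attack rate leave the same immunity profile and have the same time average. Theorem~\ref{thm:F} treats contacts that fluctuate according to the Fokker--Planck operator of \cite{DTZ} with a fixed reference value. There it no longer matters who is infected first. For SIR dynamics and linear cost, the optimal restriction sends everybody above a trigger value to one strictly lower target (Theorem~\ref{thm:exp}). Section~\ref{sec:gain} quantifies the gain in terms of heterogeneity and relaxation time. To our knowledge neither frontier was previously known.

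The control problem is infinite-dimensional and not convex, and we prove global optimality directly. An entropy inequality, replaced by a growth estimate when there is latency, shows that the time average of a policy cannot be supercritical for the final population. Testing with the logarithm of the solution goes back to \cite{DV}. Related averaging inequalities for linear parabolic equations are in \cite{HSV}, and homogeneous low-prevalence epidemics are treated through $\log I$ in \cite{GG,Sh}. We then bound the immunity profiles that an epidemic can produce, and optimize over them with two rearrangements in the spirit of the bathtub principle \cite{LL}.

\section{Modeling restrictions in presence of contact heterogeneity}

Each agent has a number $x>0$ of desired daily contacts. Its distribution is a probability density $f$, positive on $(0,\infty)$ and with finite third moment. We write $\av h=\int_0^\infty hf\,dx$ and $\bar x=\av x$, and $\|\cdot\|$ for the norm of $L^2(f)$. The formation of contacts is described by an operator $L$, for which we consider two regimes.

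\begin{itemize}
\item[(P)] \emph{Persistent contacts.} Here $L=0$ and $f$ is arbitrary.
\item[(F)] \emph{Fluctuating contacts.} Contacts relax on a fixed time scale $\tau$ under the operator
\be\label{Q}
Q(g)=\frac12\,\partial_x\Big[\sigma^2\partial_x(xg)+\mu\Big(\frac x{\bar x}-1\Big)g\Big]
\ee
with no-flux conditions. The density $f$ is its equilibrium, the Gamma density of mean $\bar x$ and shape $\lambda=\mu/\sigma^2$, and
\[
Lh=\frac{Q(hf)}{\tau f}=\frac Df\,(xfh')'=Dxh''+r(\bar x-x)h',\qquad D=\frac{\sigma^2}{2\tau},\quad r=\frac{\mu}{2\tau\bar x}.
\]
\end{itemize}
In (F), $L$ is the Laguerre operator \cite[Section 2.7]{BGL}. It is self-adjoint on $L^2(f)$, with polynomial eigenfunctions and eigenvalues $0,-r,-2r,\dots$, and it generates a Markov semigroup with Dirichlet form $\cE(h)=D\av{x(h')^2}$. In (P) we set $\cE=0$.

\subsection{A controlled SEIAR-type model and its social cost}\label{sec:model}

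A \emph{policy} is a measurable function $a(x,t)$ with $0\le a(x,t)\le x$. It gives the contacts realized at time $t\in[0,T]$ by an agent who desires $x$, whatever the agent's state of health. Let $s,n_E,n_I,n_A$ be the fractions of the agents at $x$ who are susceptible, exposed, infected and asymptomatic. They solve
\be\label{sys}
\begin{aligned}
\partial_t s&=-as\Lambda+Ls,\\
\partial_t n_E&=as\Lambda-\gamma_En_E+Ln_E,\\
\partial_t n_j&=\xi_j\gamma_En_E-\gamma_jn_j+Ln_j,\qquad j\in\{I,A\},\\
\Lambda(t)&=\e+\textstyle\sum_j\beta_j\av{an_j},
\end{aligned}
\ee
with $s=1$ and $n_E=n_j=0$ at $t=0$. The rates are positive, $\xi_j\ge0$, $\xi_I+\xi_A=1$, and $\e>0$ is the imported force of infection. In the model \emph{without latency}, $n_E$ is absent and $\gamma_En_E$ is replaced by $as\Lambda$.

For given $\Lambda$ the first three equations are linear. The usual contraction argument for $\Lambda$ gives a unique solution, whose components are nonnegative with sum at most one. Since $as\Lambda$ is bounded in $L^2(f)$, they belong to $H^1(0,T;L^2(f))\cap L^2(0,T;\operatorname{Dom}L)$.

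The cost for an agent who desires $x$ contacts and realizes $a$ is
\be\label{cost}
c(x,a)=\int_a^xV(x,y)\,dy .
\ee
We assume that the marginal value $V$ is positive and continuous on $\{0<y<x\}$, nonincreasing in $y$ and nondecreasing in $x$, and that $\av{c(x,0)}<\infty$. In particular $c$ is convex in $a$. Examples are the number of lost contacts $x-a$, and the quadratic costs $(x-a)^2$ and $(x-a)^2/x$. A policy is judged by its attack rate and its average cost,
\[
Z_T=\av{1-s(\cdot,T)},\qquad J_T=\frac1T\int_0^T\av{c(x,a(x,t))}\,dt .
\]

Throughout the paper $\e$ depends on $T$, and
\be\label{scal}
T\to\infty,\qquad \e T\to0,\qquad \ell:=\log(1/\e)=o(T).
\ee
Thus imported cases are negligible in number, but an outbreak has ample time to develop. One may take $\e=T^{-2}$. A \emph{strategy} is a choice of one policy for each $T$ in a sequence tending to infinity. Without latency, every strategy is \emph{admissible}. With latency, a strategy is admissible if its policies are piecewise constant in time, with $k_T=o(T/\ell)$ pieces. We make no claim about faster schedules in presence of latency; oscillating schedules exploit the latent period in related models \cite{Sh}.

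Finally, let
\[
G(z)=\frac{\gamma_E}{\gamma_E+z}\sum_j\frac{\xi_j\beta_j}{\gamma_j+z},\qquad b=G(0),\qquad \cG_\rho=G(\rho-L),\qquad\cG=\cG_0,
\]
where $\rho\ge0$ and the first factor of $G$ is omitted without latency. The operators $\cG_\rho$ are self-adjoint, positive definite and positivity preserving. Their norm is at most $b$, and that of $\cG_\rho-\cG$ is at most $|G'(0)|\rho$. For a restriction $a(x)$ and a profile $p(x)$ of susceptibles we set
\[
\cR(a,p)=\av{ap\,\cG a},\qquad R_0=\cR(x,1),
\]
and we assume $R_0>1$. In (P) we have $\cR(a,p)=b\av{a^2p}$. In (F) we have $\cG x=b\bar x+G(r)(x-\bar x)$, so that
\be\label{R0}
R_0=\bar x^2\big(b+G(r)/\lambda\big).
\ee

\begin{rem}
Our model differs from that of \cite{DTZ} in two respects. There the control is a drift in $x$, and the reference value in \eqref{Q} is the current mean of each compartment. We do not treat this nonlinear operator for general policies. However, take Gamma initial data and a \emph{proportional} policy $a=\kappa(t)x$. Then $sf$ remains a multiple of a Gamma density of shape $\lambda$, which the nonlinear operator annihilates. The other compartments enter $\Lambda$ only through their first moments, which it conserves. Hence masses and means are those of (P), for every $\tau$. In particular, the uncontrolled macroscopic system of \cite{DTZ} is the moment system of (P).
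\end{rem}

\subsection{Aggregate effects of time-dependent restrictions}

We write $\Phi(t)=\int_0^t\Lambda$. Let $p_T=s(\cdot,T)$ and $u=0$ in (P), and let $p_T=1-Z_T$ and $u=|s-\av s|$ in (F). Since $s$, respectively $\av s$, is nonincreasing in time,
\be\label{below}
s(\cdot,t)\ge p_T-u(\cdot,t),\qquad \cR(a,s(t))\ge\cR(a,p_T)-C\|u(t)\|
\ee
for every restriction $0\le a\le x$. The second bound uses $0\le a\cG a\le x\cG x$, which is in $L^2(f)$ in case (F). Here and below $T$ is large, and constants depend neither on $T$ nor on the policy.

\begin{lem}\label{lem:apriori}
Let $w=\int_0^Tas\Lambda\,dt$. For every policy,
\be\label{apriori}
\Phi(T)\le\e T+\av{w\,\cG x},\qquad\Phi(T)\le C,\qquad\sum_{0\le k<T}\ \sup_{k\le t\le \min(k+1,T)}\|u(t)\|\le C .
\ee
\end{lem}

\begin{proof}
Integrating \eqref{sys} in time gives $(\gamma_E-L)\int n_E\le w$ and $(\gamma_j-L)\int n_j\le\xi_j\gamma_E\int n_E$. Without latency the last right side is $\xi_jw$. The resolvents preserve positivity, so $\sum_j\beta_j\int n_j\le\cG w$, and the first bound follows from $a\le x$.

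Next, $\av w=Z_T\le1$ and $w\le x\Phi(T)$. By the Cauchy--Schwarz inequality, $\av{w\cG x}^2\le\av{x(\cG x)^2}\Phi(T)$. Hence $\Phi(T)\le\e T+C\sqrt{\Phi(T)}$, which gives the second bound.

In (F), Duhamel's formula and the spectral gap give $\|u(t)\|\le\|x\|\int_0^te^{-r(t-t')}\Lambda(t')\,dt'$. The sum in \eqref{apriori} is therefore at most $\|x\|e^r(1-e^{-r})^{-1}\Phi(T)$.
\end{proof}

On a time interval where $a$ does not depend on $t$, put $v_j=\beta_j(\gamma_j+\rho-L)^{-1}a$ and
\[
Y_\rho(t)=\av{n_E\,\cG_\rho a}+\sum_j\av{n_jv_j},
\]
omitting the first term without latency. Then $0\le Y_\rho\le C$. From \eqref{sys} and the symmetry of $L$,
\be\label{Y}
Y_\rho'=\rho Y_\rho+\e+\Lambda\,\big(\av{as\,\cG_\rho a}-1\big).
\ee

\begin{lem}\label{lem:static}
Let $\delta>0$, and let $a$ be independent of time on $[t_1,t_2]\subset[0,T]$.
\begin{itemize}
\item[(a)] If $\cR(a,s(t))\ge1+\delta$ on this interval, then $t_2-t_1\le C_\delta\,\ell$.
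\item[(b)] If $\cR(a,s(t))\le1-\delta$ on this interval, then $\av{s(t_1)-s(t_2)}\le\bar x\,(Y_0(t_1)+\e T)/\delta$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), choose $\rho>0$ with $|G'(0)|\rho\|x\|^2\le\delta$. Then $Y_\rho'\ge\rho Y_\rho+\e$, so $\e(e^{\rho(t_2-t_1)}-1)/\rho\le C$. For (b), integrate $Y_0'\le\e-\delta\Lambda$ and use $-\frac d{dt}\av s\le\bar x\Lambda$.
\end{proof}

We can now remove time from the control problem. Let $\bar a_T(x)=\frac1T\int_0^Ta(x,t)\,dt$.

\begin{prop}[Averaging principle]\label{prop:av}
In both regimes, every admissible strategy satisfies
\[
J_T\ge\av{c(x,\bar a_T)},\qquad\limsup_{T\to\infty}\cR(\bar a_T,p_T)\le1 .
\]
\end{prop}

\begin{proof}
The first inequality is Jensen's. Write $\cR_T=\cR(\bar a_T,p_T)$, and note that $\cR_T\le R_0$.

\emph{Without latency.} Let $\eta=\e/(\bar x\sum_j\beta_j)$ and $h_j=n_j+\eta$, so that $\Lambda\ge\sum_j\beta_j\av{ah_j}$. Let $\psi_j\ge0$ be bounded functions in the domain of $\cE$. The pointwise inequality $(\psi^2/h)'h'\le(\psi')^2$ gives $\av{(\psi_j^2/h_j)Lh_j}\ge-\cE(\psi_j)$ in (F), and this is trivial in (P). Therefore
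\[
\frac d{dt}\av{\psi_j^2\log h_j}\ge\xi_j\Lambda\av{as\psi_j^2/h_j}-\gamma_j\|\psi_j\|^2-\cE(\psi_j).
\]
Set $\Psi=\sum_j\sqrt{\beta_j\xi_j}\,\psi_j$. By the Cauchy--Schwarz inequality,
\[
\Lambda\sum_j\xi_j\av{as\psi_j^2/h_j}\ge\Big(\sum_j\beta_j\av{ah_j}\Big)\Big(\sum_j\xi_j\av{as\psi_j^2/h_j}\Big)\ge\av{a\sqrt s\,\Psi}^2 .
\]
Since $h_j(0)=\eta$ and $h_j(T)\le1+\eta$, integration in time and Jensen's inequality give
\be\label{entropy}
\Big(\frac1T\int_0^T\av{a\sqrt s\,\Psi}\,dt\Big)^2\le\sum_j\big(\gamma_j\|\psi_j\|^2+\cE(\psi_j)\big)+\frac{\log(1+1/\eta)}T\sum_j\|\psi_j\|^2 .
\ee
Truncating $\psi_j$ does not increase the right side. By monotone convergence, \eqref{entropy} thus holds for all nonnegative $\psi_j$ in the domain of $\cE$.

We choose the weights from the policy itself:
\[
\psi_j=\sqrt{\beta_j\xi_j}\,(\gamma_j-L)^{-1}\big(\bar a_T\sqrt{p_T}\big).
\]
In both regimes multiplication by $\sqrt{p_T}$ commutes with $L$. Hence $\Psi=\sqrt{p_T}\,\cG\bar a_T$, and the right side of \eqref{entropy} is $\cR_T+O(\ell/T)$. By \eqref{below}, $\sqrt s\ge\sqrt{p_T}-\sqrt u$. In (F), H\"older's inequality gives $\av{x\sqrt u\,\Psi}\le\av{x^4}^{1/4}\|u\|^{1/2}\|\Psi\|$, whose time average is $O(T^{-1/2})$ by \eqref{apriori}. So the time average on the left of \eqref{entropy} is at least $\cR_T-o(1)$. We obtain $\cR_T\le\sqrt{\cR_T}+o(1)$, which proves the claim.

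\emph{With latency.} Fix $\delta>0$. By \eqref{below} and \eqref{apriori}, we have $\cR(a(t),s(t))\ge\cR(a(t),p_T)-\delta$ outside a number of unit intervals bounded in terms of $\delta$. The remaining times form $k_T+O(1)$ intervals on which $a$ is constant. By Lemma~\ref{lem:static}(a), each of those on which $\cR(a,p_T)\ge1+2\delta$ has length at most $C_\delta\ell$. Thus $\cR(a(t),p_T)<1+2\delta$ outside a set of times of measure $o(T)$. The function $\cR(\cdot,p_T)$ is convex and bounded by $R_0$, so $\cR_T\le1+2\delta+o(1)$.
\end{proof}

\section{Optimal selective restrictions}

\subsection{The case of persistent contacts}

In regime (P), suppose that the agents with $x\le\theta$ are confined and the others are free. The final size of this epidemic is governed by the strictly concave function
\[
H_\theta(\phi)=b\av{x(1-e^{-x\phi})\one_{x>\theta}}-\phi,\qquad\phi\ge0 .
\]
Define $\theta_c>0$ by $b\av{x^2\one_{x>\theta_c}}=1$. For $0\le\theta<\theta_c$ we have $H_\theta(0)=0<H_\theta'(0)$, and $H_\theta$ has a unique positive zero $\Phi_\theta$. This zero decreases continuously to $\Phi_{\theta_c}:=0$ as $\theta\uparrow\theta_c$. Set
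\be\label{ptheta}
p_\theta(x)=\exp\big(-x\Phi_\theta\one_{x>\theta}\big),\qquad Z_\theta=\av{1-p_\theta}.
\ee
On $[0,\theta_c]$, $Z_\theta$ decreases continuously and strictly to $0$. The quantity $b\av{x^2p_\theta}$ increases continuously and strictly from $1+H_0'(\Phi_0)<1$ to $R_0$. Hence there is a unique $\theta_h\in(0,\theta_c)$ with
\be\label{herd}
b\av{x^2p_{\theta_h}}=1 .
\ee
We write $Z_h=Z_{\theta_h}$.

Next we construct the cheapest restriction that keeps the profile $p_\theta$ critical. For $q\ge0$ let
\[
g(x,q)=\min_{0\le a\le x}\big[c(x,a)+qa^2\big],
\]
and let $A(x,q)$ be the unique minimizer. The bracket has derivative $2qa-V(x,a)$. It follows that $A$ is positive, continuous and nonincreasing in $q$, and nondecreasing in $x$. Moreover $A(x,0)=x$, $A\to0$ as $q\to\infty$, and $V(x,A)=2qA$ whenever $A<x$. The function $g$ is concave in $q$ with $\partial_qg=A^2$, and by strong convexity
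\be\label{strong}
c(x,a)+qa^2\ge g(x,q)+q\,(a-A(x,q))^2,\qquad0\le a\le x .
\ee
For $\theta\in(\theta_h,\theta_c]$, dominated convergence and the intermediate value theorem give $m_\theta>0$ such that
\be\label{atheta}
a_\theta(x)=A\big(x,m_\theta\,p_\theta(x)\big)\qquad\text{satisfies}\qquad b\av{a_\theta^2p_\theta}=1 .
\ee
For $\theta=\theta_h$ we take $m_\theta=0$ and $a_\theta=x$. Define
\be\label{FP}
F(Z_\theta)=\av{c(x,a_\theta)}=\av{g(x,m_\theta p_\theta)}-m_\theta/b,\qquad\theta\in[\theta_h,\theta_c],
\ee
and $F(Z)=0$ for $Z\ge Z_h$. By \eqref{strong}, $a_\theta$ is the unique cheapest restriction with $b\av{a^2p_\theta}\le1$. If $\theta_h\le\theta'<\theta$, then $a_\theta$ satisfies the constraint for $p_{\theta'}$ strictly, so it differs from $a_{\theta'}$. Hence $F$ is strictly decreasing on $[0,Z_h]$.

\begin{thm}\label{thm:P}
Consider regime {\rm(P)} with $R_0>1$, a cost of the form \eqref{cost}, and the scaling \eqref{scal}.
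\begin{itemize}
\item[(i)] Every admissible strategy with $Z_T\to Z$ satisfies $\liminf J_T\ge F(Z)$.
\item[(ii)] Let $\theta\in[\theta_h,\theta_c]$. If $\delta_T\to0^+$ slowly enough, the strategy
\be\label{twophase}
a(x,t)=\begin{cases}x\,\one_{x>\theta},&t<\sqrt{T\ell},\\ (1-\delta_T)\,a_\theta(x),&t\ge\sqrt{T\ell},\end{cases}
\ee
satisfies $(Z_T,J_T)\to(Z_\theta,F(Z_\theta))$.
\item[(iii)] For such $\theta$, every admissible strategy with $(Z_T,J_T)\to(Z_\theta,F(Z_\theta))$ satisfies $s(\cdot,T)\to p_\theta$ and $\bar a_T\to a_\theta$ in $L^2(f)$.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) is trivial for $Z\ge Z_h$. In Steps 1--4 we take an admissible strategy with $Z_T\to Z_\theta$, where $\theta\in[\theta_h,\theta_c]$, and prove (i) and (iii).

\emph{Step 1: no policy generates more exposure from the same number of infections.} Let $\theta<\theta_c$. In (P) we have $w=1-p_T$ and $p_T\ge e^{-x\Phi(T)}$. Using \eqref{apriori} and $x\le\theta+(x-\theta)_+$, we get
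\be\label{step1}
\Phi(T)\le\e T+b\theta(Z_T-Z_\theta)+B(\Phi(T)),\qquad B(\phi):=b\theta Z_\theta+b\av{(x-\theta)_+(1-e^{-x\phi})}.
\ee
The function $B$ is concave, with $B(0)>0$ and $B(\Phi_\theta)=\Phi_\theta$. So $B(\phi)<\phi$ for $\phi>\Phi_\theta$. As $\Phi(T)$ is bounded, it follows that $\limsup\Phi(T)\le\Phi_\theta$.

Put $\tilde p_T=\max(p_T,e^{-x\Phi_\theta})$. Then $0\le\tilde p_T-p_T\le x(\Phi(T)-\Phi_\theta)_+$. By Proposition~\ref{prop:av} and the finiteness of $\av{x^3}$,
\be\label{tilde}
e^{-x\Phi_\theta}\le\tilde p_T\le1,\qquad\av{\tilde p_T-p_\theta}\to0,\qquad\limsup\,b\av{\bar a_T^2\tilde p_T}\le1 .
\ee
If $\theta=\theta_c$, then $\tilde p_T=p_\theta=1$ and $p_T\to1$ in measure, so \eqref{tilde} holds by dominated convergence. In all cases $\tilde p_T-p_T\to0$ in measure, with respect to $f\,dx$.

\emph{Step 2: the cost saved per infection increases with $x$.} Let $\theta_h<\theta<\theta_c$ and $m=m_\theta$. Define
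\[
\Delta(x)=\frac{g(x,m)-g(x,me^{-x\Phi_\theta})}{1-e^{-x\Phi_\theta}}=\frac m{|I_x|}\int_{I_x}A(x,my)^2\,dy,\qquad I_x=[e^{-x\Phi_\theta},1].
\]
Then $0<\Delta(x)\le mx^2$. If $x<x'$, the interval $I_{x'}$ extends $I_x$ to the left. The two monotonicity properties of $A$ give
\[
\Delta(x)\le\frac m{|I_x|}\int_{I_x}A(x',my)^2\,dy\le\Delta(x').
\]
Equality on the right forces $A(x',my)$ to be constant for $y\in I_{x'}$. The constant must be $x'$, since $V(x',A)=2myA$ cannot hold for two values of $y$. But then the inequality on the left is strict, because $A(x,\cdot)\le x$. Thus $\Delta$ is strictly increasing.

\emph{Step 3: rearrangement.} We keep $\theta_h<\theta<\theta_c$. On $I_x$ the concave function $y\mapsto g(x,my)$ lies above its chord, whose slope is $\Delta(x)$. Since $p_\theta(x)$ is an endpoint of $I_x$ and $\tilde p_T(x)\in I_x$,
\[
g(x,m\tilde p_T)-g(x,mp_\theta)\ge\Delta(x)\,(\tilde p_T-p_\theta).
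\]
The difference $\tilde p_T-p_\theta$ is nonpositive for $x\le\theta$ and nonnegative for $x>\theta$. Hence
\be\label{bath}
\av{\Delta\,(\tilde p_T-p_\theta)}=\av{|\Delta-\Delta(\theta)|\,|\tilde p_T-p_\theta|}+\Delta(\theta)\av{\tilde p_T-p_\theta}.
\ee
Apply \eqref{strong} with $a=\bar a_T$ and $q=m\tilde p_T$. Together with Proposition~\ref{prop:av}, \eqref{FP} and \eqref{tilde}, this yields
\be\label{gap}
J_T\ge F(Z_\theta)+\av{|\Delta-\Delta(\theta)|\,|\tilde p_T-p_\theta|}+m\av{\tilde p_T\,(\bar a_T-A(x,m\tilde p_T))^2}-o(1).
\ee
This proves (i). If $J_T\to F(Z_\theta)$, both averages in \eqref{gap} tend to zero. By Step 2, $\tilde p_T\to p_\theta$ in measure. Since $\tilde p_T\ge e^{-x\Phi_\theta}$ and $A$ is continuous in $q$, also $\bar a_T\to a_\theta$ in measure. The bounds $p_T\le1$ and $\bar a_T\le x$ then give (iii).

\emph{Step 4: the endpoints.} For $\theta=\theta_c$ we have $\tilde p_T=p_\theta$, so \eqref{gap} holds without the term containing $\Delta$, and we conclude as before. For $\theta=\theta_h$ only (iii) needs proof. If $J_T\to0$, then $\bar a_T\to x$ in measure because $V>0$, and hence in $L^2(f)$. By \eqref{tilde} and \eqref{herd}, $\limsup\av{x^2(\tilde p_T-p_\theta)}\le0$. Identity \eqref{bath}, with $x^2$ in place of $\Delta$, shows that $\tilde p_T\to p_\theta$ in measure.

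\emph{Step 5: proof of (ii).} Let $t_1=\sqrt{T\ell}$, so that $\ell\ll t_1\ll T$. For $t\le t_1$ we have $s=\exp(-x\Phi(t)\one_{x>\theta})$ and $\cR(a,s(t))=1+H_\theta'(\Phi(t))$. So \eqref{Y} integrates to
\be\label{YH}
0\le Y_0(t)=\e t+H_\theta(\Phi(t)),
\ee
which implies $\limsup\Phi(t_1)\le\Phi_\theta$.

If $\theta<\theta_c$, choose $\phi_0>0$ with $H_\theta'(\phi_0)>0$. By Lemma~\ref{lem:static}(a), $\Phi\ge\phi_0$ on $[t_1/2,t_1]$. Pointwise in $x$ we have $\int n_E\,dt\le1/\gamma_E$ and $\int n_j\,dt\le1/\gamma_j$, so $\int_0^{t_1}Y_0\le C$. Hence $H_\theta(\Phi(t'))\le2C/t_1$ for some $t'\in[t_1/2,t_1]$. As $H_\theta>0$ on $[\phi_0,\Phi_\theta)$, this gives $\liminf\Phi(t_1)\ge\Phi_\theta$. For every $\theta\in[\theta_h,\theta_c]$ we therefore have $s(\cdot,t_1)\to p_\theta$ pointwise and, by \eqref{YH}, $Y_0(t_1)\to0$.

Now switch to $(1-\delta)a_\theta$ with $\delta\in(0,1)$ fixed. The switch does not increase $Y_0(t_1)$, because the weights in $Y_0$ are proportional to $a$ and there are no cases with $x\le\theta$. For $t\ge t_1$ and large $T$,
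\[
\cR((1-\delta)a_\theta,s(t))\le(1-\delta)^2+o(1)\le1-\delta .
\]
Lemma~\ref{lem:static}(b) gives $Z_T\to Z_\theta$. By convexity, $J_T\le F(Z_\theta)+(\delta+t_1/T)\av{c(x,0)}$. Letting $\delta=\delta_T$ tend to zero slowly, and using (i), completes the proof.
\end{proof}

The first phase of \eqref{twophase} depends on the attack rate that is accepted, but not on the cost function. By (iii), an optimal strategy with $0<Z\le Z_h$ has no choice in the limit: it must spare the agents below $\theta$ entirely and expose those above $\theta$ fully. In particular $Z_h$ is the least attack rate compatible with a vanishing average cost. Since $p_{\theta_h}$ is nonincreasing and not constant, $1=b\av{x^2p_{\theta_h}}<R_0\av{p_{\theta_h}}$, so that $Z_h<1-1/R_0$.

The second phase does depend on the cost. For instance, with $K_\theta=1/(2m_\theta)$,
\[
a_\theta(x)=\min\Big(x,\frac{K_\theta}{p_\theta(x)}\Big)\quad\text{if }c=x-a,\qquad a_\theta(x)=\frac x{1+m_\theta p_\theta(x)}\quad\text{if }c=(x-a)^2 .
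\]
For the linear cost and $Z=0$ this is a cap on the number of contacts, in line with the selective principle of \cite{DTZ}. As soon as $Z>0$, the cap grows exponentially above $\theta$, and the agents with the very largest $x$ are asymptotically unrestricted in both phases.

\begin{rem}
Without latency the lower bound has an explicit form for every $T$ and $\e$. In (P), inequality \eqref{entropy} gives $\cR_T\le1+\log(1+1/\eta)/(T\min_j\gamma_j)$. Let $\theta_h<\theta<\theta_c$. If $Z_T\le Z_\theta-\e T/(b\theta)$, then \eqref{step1} gives $\Phi(T)\le\Phi_\theta$, and Step 3 yields
\[
J_T\ge F(Z_\theta)-\frac{m_\theta\log(1+1/\eta)}{b\,T\min_j\gamma_j}.
\]
\end{rem}

\subsection{The case of fluctuating contacts}

In regime (F), relaxation erases the correlation between immunity and sociability, a mechanism described in \cite{Tk1,Tk2}. For $Z\in[0,1]$ define
\be\label{FF}
F_\tau(Z)=\min\big\{\av{c(x,a)}:\ 0\le a\le x,\ \ (1-Z)\av{a\,\cG a}\le1\big\}.
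\ee
The feasible set is convex and weakly compact in $L^2(f)$. The cost is convex and continuous, hence weakly lower semicontinuous, so a minimizer $a_Z$ exists. For $Z\ge1-1/R_0$ it is $a_Z=x$. For smaller $Z$, every minimizer saturates the quadratic constraint, since otherwise a small step towards $x$ would lower its cost. Strict convexity of $\av{a\cG a}$ then shows that $a_Z$ is unique.

\begin{thm}\label{thm:F}
Consider regime {\rm(F)} with $R_0>1$, a cost of the form \eqref{cost}, and the scaling \eqref{scal}.
\begin{itemize}
\item[(i)] Every admissible strategy with $Z_T\to Z$ satisfies $\liminf J_T\ge F_\tau(Z)$. If $J_T\to F_\tau(Z)$, then $\bar a_T\to a_Z$ weakly in $L^2(f)$.
\item[(ii)] Let $0\le Z<1-1/R_0$. Impose no restriction until $\av s=1-Z$, then set $a=0$ for a time $\sqrt T$, and then set $a=(1-\delta_T)a_Z$. If $\delta_T\to0^+$ slowly enough, then $(Z_T,J_T)\to(Z,F_\tau(Z))$.
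\end{itemize}
In particular, the least attack rate compatible with $J_T\to0$ is $1-1/R_0$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:av} and weak lower semicontinuity, every weak limit point of $\bar a_T$ is feasible in \eqref{FF}. Its cost is at most the lower limit of $J_T$ along the corresponding subsequence. With the uniqueness of $a_Z$, this gives (i).

For (ii), during the first phase $\cR(x,s(t))\ge(1-Z)R_0-C\|u(t)\|$. By \eqref{apriori}, this exceeds a constant larger than one outside a bounded number of unit intervals. By Lemma~\ref{lem:static}(a), the phase ends at a time $t_1=O(\ell)$.

During the second phase $\av s$ is constant, while $n_E$ and $n_j$ decay exponentially, uniformly in $x$. So $Y_0\to0$ at the start of the third phase. Throughout the third phase $s(t)\le e^{(t-t_1)L}s(t_1)$, and the right side is within $e^{-r\sqrt T}$ of $1-Z$ in $L^2(f)$. For fixed $\delta\in(0,1)$ we get $\cR((1-\delta)a_Z,s(t))\le(1-\delta)^2+o(1)$. Lemma~\ref{lem:static}(b) gives $Z_T\to Z$, and convexity gives $\limsup J_T\le F_\tau(Z)+\delta\av{c(x,0)}$. We let $\delta$ tend to zero slowly.

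Finally, testing \eqref{FF} with $a=x/\sqrt{(1-Z)R_0}$ shows that $F_\tau(Z)\to0$ as $Z\uparrow1-1/R_0$, while $F_\tau>0$ below this value. The last assertion follows by a diagonal argument.
\end{proof}

In the basic case the minimizer can be computed. Suppose that there is no latency and that $\gamma_I=\gamma_A=\gamma$, so that the model is of SIR type and $\cG=b\gamma(\gamma-L)^{-1}$. Kummer's function
\[
M(x)={}_1F_1\big(\gamma/r;\,\lambda;\,\lambda x/\bar x\big)
\]
is smooth and positive on $[0,\infty)$ and solves $LM=\gamma M$ pointwise. For $\zeta>0$ put
\be\label{trigger}
K(\zeta)=\frac{\int_0^\zeta xM(x)f(x)\,dx}{\int_0^\zeta M(x)f(x)\,dx}<\zeta,\qquad a^\zeta(x)=\begin{cases}x,&x<\zeta,\\K(\zeta),&x\ge\zeta.\end{cases}
\ee

\begin{thm}\label{thm:exp}
In regime {\rm(F)}, assume no latency, $\gamma_I=\gamma_A=\gamma$ and $c=x-a$. For $0\le Z<1-1/R_0$, the equation $(1-Z)\av{a^\zeta\cG a^\zeta}=1$ has a unique solution $\zeta$, and $a_Z=a^\zeta$.
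\end{thm}

\begin{proof}
The map $\zeta\mapsto a^\zeta$ is continuous in $L^2(f)$, with limits $0$ as $\zeta\to0$ and $x$ as $\zeta\to\infty$. So a solution $\zeta$ exists. Write $K=K(\zeta)$ and define
\[
U(x)=\int_0^x(K-y)M(y)f(y)\,dy,\qquad W(x)=\one_{x<\zeta}\,M(x)\int_x^\zeta\frac{U(y)}{Dyf(y)M(y)^2}\,dy .
\]
The function $U$ increases on $(0,K)$, decreases afterwards, and vanishes at $\zeta$ by \eqref{trigger}. Hence $U>0$ on $(0,\zeta)$, $W\ge0$, and $W(\zeta)=W'(\zeta)=0$. The quotient $U(y)/(yf(y))$ is smooth up to $y=0$. Thus $W$ is of class $C^1$ and piecewise smooth on $[0,\infty)$, with bounded support. Integration by parts against polynomials shows that $W\in\operatorname{Dom}L$.

For smooth $h$ we have $(\gamma-L)(Mh)=-D\,(xfM^2h')'/(fM)$. Therefore $(\gamma-L)W=(K-x)\one_{x<\zeta}=K-a^\zeta$, that is,
\[
\cG a^\zeta=bK-b\gamma W .
\]
Let $a$ be feasible in \eqref{FF}. By convexity, and because $a^\zeta=x$ where $W\ne0$,
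\[
0\ge\av{a\,\cG a}-\av{a^\zeta\cG a^\zeta}\ge2\av{(a-a^\zeta)\,\cG a^\zeta}=2bK\av{a-a^\zeta}+2b\gamma\av{(x-a)W}.
\]
The last term is nonnegative, so $\av a\le\av{a^\zeta}$ and $a^\zeta=a_Z$. The value $\zeta$ is unique because it is the location of the jump of $a_Z$.
\end{proof}

The optimal restriction is thus discontinuous and not monotone. An agent just above the trigger $\zeta$ is allowed fewer contacts than an agent just below it.

\section{Assessing the gain of selective interventions}\label{sec:gain}

We compare the optimum with proportional policies $a=\kappa(t)x$, which reduce everybody's contacts by the same factor. For $c=x-a$ the mean number of contacts retained is $\bar x-J_T$.

\begin{cor}\label{cor:gain}
Let $c=x-a$. Consider either regime {\rm(F)} with $0\le Z<1-1/R_0$, or regime {\rm(P)} with a Gamma density of shape $\lambda$, $Z=0$ and $r:=0$. Let $\Pi$ be the ratio of the contacts retained, in the limit \eqref{scal}, by the best admissible strategy and by the best proportional one, both with attack rate $Z$. Then
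\be\label{gain}
1<\Pi\le\Big(1+\frac1\lambda\,\frac{G(r)}{G(0)}\Big)^{1/2}.
\ee
If $\beta_I$ and $\beta_A$ are multiplied by a common factor tending to infinity, $\Pi$ tends to the upper bound.
\end{cor}

\begin{proof}
In both cases the optimal cost is given by \eqref{FF}, and $R_0$ by \eqref{R0}. The time average of a proportional policy is proportional. By Proposition~\ref{prop:av}, a proportional strategy therefore retains at most $\kappa\bar x$ contacts, where $\kappa=((1-Z)R_0)^{-1/2}<1$. In (F) this value is attained by the strategy of Theorem~\ref{thm:F}(ii), with $\kappa x$ in place of $a_Z$. In (P) it is attained by $a=(1-\delta_T)\kappa x$, by Lemma~\ref{lem:static}(b).

The function $\cG x$ is strictly increasing. Starting from $\kappa x$, a small transfer of contacts from large to small $x$ thus preserves the cost and makes the constraint in \eqref{FF} strict. Since minimizers saturate the constraint, $\kappa x$ is not one, and $\Pi>1$.

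Let $K_0=(b(1-Z))^{-1/2}$. Constants are eigenfunctions of the positive operator $\cG$, with eigenvalue $b$, so $\av{a\cG a}\ge b\av a^2$. Also $\min(x,K_0)$ is feasible, because $\cG$ has norm $b$. The optimal number of retained contacts therefore lies between $\av{\min(x,K_0)}$ and $K_0$. By \eqref{R0}, $K_0/(\kappa\bar x)$ is the right side of \eqref{gain}. Finally, $\av{\min(x,K_0)}/K_0\to1$ as $b\to\infty$.
\end{proof}

The largest possible gain in \eqref{gain} increases with the heterogeneity $1/\lambda$, which gives a precise form to the trend observed in \cite{DTZ}. It also increases with $\tau$, and it disappears as $\tau\to0$. For the values $\lambda\approx4.96$ and $\lambda\approx5.85$ fitted in \cite{DTZ} to Italy and the United Kingdom, it is below $10\%$ for every $\tau$.

When contacts are persistent, selectivity can have a much larger effect on immunity. Proportional policies leave profiles of the form $e^{-x\phi}$. For a Gamma density these reach herd immunity at the known level $1-R_0^{-\lambda/(\lambda+2)}$ \cite{Gomes,Tk1}. Table~\ref{tab} compares this level with the optimum $Z_h$, obtained by solving numerically the two scalar equations $H_\theta(\Phi_\theta)=0$ and \eqref{herd}.

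\begin{table}[ht]\centering
\caption{Attack rate needed for herd immunity when $R_0=3$ (rounded values).}\label{tab}
\medskip
\begin{tabular}{ccccc}
\hline
$\lambda$ & Fluctuating & Persistent, proportional & Persistent, optimal & $\theta_h/\bar x$\\
\hline
5 & 0.67 & 0.54 & 0.38 & 0.98\\
1 & 0.67 & 0.31 & 0.16 & 1.60\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

Under the assumptions of Section~\ref{sec:model}, we have determined the long-horizon trade-off between infections and social cost, together with policies that attain it. Selectivity plays two different roles. When the epidemic is only to be held back and the cost is the number of lost contacts, the optimal restriction acts on the most connected agents, with a gain limited by \eqref{gain}. When some infections are accepted and contacts are persistent, it is optimal, for every cost considered, to begin by confining the least connected agents.

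These conclusions concern a model in which all infections count equally, immunity is permanent, and there is no bound on prevalence. The first phase involves a sizeable wave, whose social cost is negligible only because the horizon is long. Hospital constraints, fast schedules in presence of latency, and relaxation times comparable with the horizon are not covered.

\end{document}
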